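# LINEAR ARRANGEMENT OF CIRCUIT COMPONENTS ABOVE THE CUT TREE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weight of a Gomory-Hu cut tree is a classical lower bound on the wire length of a linear arrangement. We ask how hard it is to find an optimal arrangement when the net weights are positive integers and the optimum exceeds this bound by $k$. When every net has at most $r$ pins, we give an algorithm whose run time is $(k+2)^{O(r+\sqrt{rk})}$ times a polynomial in the input size. For nets of unrestricted size, we give an algorithm that is polynomial for each fixed $k$. In particular, one can decide in polynomial time whether a hypergraph has a cut tree that is a path.

**Keywords and Phrases**

Optimal linear arrangement, cut tree, lower bound, minimum cuts, dynamic programming, fixed-parameter tractability.

## 1 INTRODUCTION

An instance of the *Hypergraph Optimal Linear Arrangement* (HOLA) problem is a hypergraph $H=(V,E)$ with $n\ge2$ vertices and a positive integer weight $w(e)$ on each *net* $e\in E$. The vertices of a net are its *pins*. An *arrangement* $\sigma$ places the vertices at positions $1,\dots,n$. We seek one that minimizes

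$$cost(\sigma)=\sum_{e\in E}w(e)\max_{u,v\in e}|\sigma(u)-\sigma(v)|.$$

The case of two-pin nets is called GOLA. It is NP-hard even with unit weights ([GARE76]).

A set $X\subseteq V$ *cuts* a net that has pins both inside and outside $X$. The *value* $f(X)$ is the total weight of the nets that $X$ cuts. Let $\lambda(u,v)$ be the least value of a set that contains $u$ but not $v$. A *cut tree* is a tree on $V$ in which deleting any edge $uv$ leaves two components of value $\lambda(u,v)$ ([GOMO61]). Such a tree is a maximum spanning tree for the weights $\lambda$. We write $lb2$ for the weight of a maximum spanning tree.

Adolphson and Hu [ADOL73] proved that $lb2$ is a lower bound for GOLA, and that it is attained when the cut tree is a path. The bound extends to every symmetric submodular function ([FARH21]), and hence to HOLA. Bhasker and Sahni [BHAS87], whose names for the problems and the bound we use, considered $lb2$ for branch-and-bound. They doubted that it repays its cost, and gave a separate dynamic programming algorithm that examines all $2^n$ subsets of $V$.

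(For hypergraphs, [BHAS87] first replaces each $p$-pin net $e$ by a clique with edge weights $w(e)/(p-1)$. We do not, as the result need not be a lower bound. The nets $\{1,2,3,4\}$, $\{1,2\}$, $\{3,4\}$ with weights 3, 1, 1 have optimum 11, while the clique construction gives 12.)

Can an instance be solved quickly whenever $lb2$ is close to the optimum? Call $k=\min_\sigma cost(\sigma)-lb2$ the *gap* of $H$. Even $k=0$ needs an argument, since a graph may have exponentially many cut trees, and the one we compute need not be a path.

To our knowledge, this question has not been studied. The closest result is due to Gutin, Rafiey, Szeider, and Yeo [GUTI07]. They solve unit weight instances with $m$ edges in time $O(n+m+5.88^{k'})$, where the optimum is $m+k'$. The survey [GUTI22] asks for a faster algorithm. Every edge crosses some cut of a cut tree, so $k\le k'$. The difference can be large: a cycle has $k=0$ and $k'=n-2$.

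In this paper, we prove the following. Here $|H|$ is the length of the input, and $k$ need not be known in advance.

1. If every net has at most $r$ pins, HOLA is solvable in time $(k+2)^{O(r+\sqrt{rk})}|H|^{O(1)}$ (Theorem 4.1). So GOLA, with arbitrary positive integer weights, is solvable in time $2^{O(\sqrt k\log(k+2))}|H|^{O(1)}$. This improves on [GUTI07] in both the parameter and the dependence on it, at the price of a larger polynomial.
2. For nets of any size, HOLA is solvable in time $n^{O(k+1)}|H|^{O(1)}$ (Theorem 4.4). This yields a polynomial time test for the existence of a cut tree that is a path.

The first algorithm runs the recurrence of [BHAS87] on a small family of subsets, as Fomin and Pilipczuk [FOMI13] do for layouts of semi-complete digraphs. The main work is to show that a connected hypergraph with small nets and a small gap has few minimum cuts between any two vertices (Theorem 3.1).

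## 2 THE GAP

Both $lb2$ and the optimum are additive over connected components. So the components can be solved separately, and each has gap at most $k$. From now on, $H$ is connected.

### 2.1 Minimum Cuts

We have $f(X)=f(V-X)$. The following inequalities hold net by net:

$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y),\tag{1}$$

$$f(X-Y)+f(Y-X)\le f(X)+f(Y).\tag{2}$$

Also, $\lambda(u,v)\ge\min\{\lambda(u,x),\lambda(x,v)\}$ for distinct $u,v,x$.

**Definitions:** For disjoint, possibly empty, sets $S$ and $T$, an *$(S,T)$-cut* is a set $X$ with $S\subseteq X\subseteq V-T$. One of minimum value can be found by a max flow computation ([LAWL73]). By (1), the minimum $(S,T)$-cuts are closed under union and intersection.

A vertex is *free* if it lies in some, but not all, of these cuts. For free vertices, write $u\preceq v$ if every minimum cut that contains $v$ contains $u$. The equivalence classes of this relation are the *blocks*, and $\preceq$ partially orders them. An *ideal* is a downward closed set of blocks. The minimum cuts are exactly the sets obtained by adding the blocks of an ideal to the smallest minimum cut (cf. [PICA80]). □

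The next lemma is a variant of an argument used in [OUM07].

**Lemma 2.1:** Let $X$ be an $(S,T)$-cut whose value exceeds the minimum by at most $j$. One can add at most $j$ vertices to each of $S$ and $T$ so that $X$ becomes a minimum cut.

**Proof:** Suppose $X$ is not minimum. Then one of the following holds:

a) $X$ contains a vertex $u$ that lies in no minimum cut.

b) $X$ omits a vertex $v$ that lies in every minimum cut.

c) There are free vertices $u\in X$ and $v\notin X$ with $v\preceq u$.

Add $u$ to $S$, or $v$ to $T$, or both, respectively. This excludes every former minimum cut but not $X$. So the minimum rises by at least 1, which can happen at most $j$ times. □

### 2.2 Prefixes

The *prefixes* of $\sigma$ are the sets $P_i$ formed by its first $i$ vertices, $0\le i\le n$. Clearly, $cost(\sigma)=\sum_i f(P_i)$. Let $gap(\sigma)=cost(\sigma)-lb2$. We begin with the bound of [ADOL73] in the form that we need.

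**Lemma 2.2:** Fix a maximum spanning tree. Its edges can be labeled $s_it_i$, $1\le i<n$, so that $P_i$ contains $s_i$ but not $t_i$. The *excesses* $f(P_i)-\lambda(s_i,t_i)$ are then nonnegative integers with sum $gap(\sigma)$.

**Proof:** Take any $q$ tree edges, and suppose that exactly $p$ of $P_1,\dots,P_{n-1}$ separate the ends of at least one of them. The other $n-1-p$ prefixes divide $\sigma$ into $n-p$ intervals, and each of the $q$ edges lies within an interval. These edges form a forest, so $q\le p$. Hall's theorem gives the labeling. □

For an integer $\theta\ge1$, the *$\theta$-classes* are the classes of the equivalence relation "$u=v$ or $\lambda(u,v)\ge\theta$".

**Lemma 2.3:** Let $P\subsetneq P'$ be prefixes of $\sigma$ of value less than $\theta$. Suppose that all prefixes strictly between them have value at least $\theta$. Then $P'-P$ is a union of at most $gap(\sigma)+1$ $\theta$-classes.

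**Proof:** A set of value less than $\theta$ splits no class. Let there be $c$ classes in all, and $q$ in $P'-P$. At most $c-q$ of $P_1,\dots,P_{n-1}$ have value less than $\theta$. A maximum spanning tree has exactly $c-1$ edges of weight less than $\theta$. So at least $q-1$ excesses are positive. □

**Corollary 2.4:** The arrangement $v_1,\dots,v_n$ has gap 0 iff the path $v_1\cdots v_n$ is a cut tree.

**Proof:** If the path is a cut tree, the cost is its weight, $lb2$. Otherwise, $\lambda(v_i,v_{i+1})<f(P_i)$ for some $i$. Apply Lemma 2.3 with $\theta=f(P_i)$ to the nearest prefixes of value less than $\theta$ on either side of $P_i$. Since $v_i$ and $v_{i+1}$ lie in different classes, the gap is positive. □

### 2.3 Deleting Vertices

Our main tool is a version of the gap for subsets of $V$.

**Definitions:** Fix $\sigma$ and a nonempty set $U\subseteq V$. For $X\subseteq U$, let

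$$f_U(X)=\min\{f(Y)\mid Y\cap U=X\}.$$

Let $C(U)$ be the sum of $f_U$ over the prefixes of the order that $\sigma$ induces on $U$. Let $B(U)$ be the weight, under $\lambda$, of a maximum spanning tree on $U$. Put $g(U)=C(U)-B(U)$.

For $x\in U$, let $X^-$ consist of the members of $U$ that precede $x$, and let $X^+=X^-\cup\{x\}$. Put $c_U(x)=\max\{f_U(X^-),f_U(X^+)\}$. □

**Lemma 2.5:** Let $x\in U$, $|U|\ge2$, and $Z\cap U=\{x\}$. Then

$$g(U)-g(U-x)\ge\max\{0,\ c_U(x)-f(Z)\}.$$

Consequently, $0\le g(U)\le gap(\sigma)$ for every nonempty $U$.

**Proof:** We have $f_{U-x}(X-x)\le f_U(X)$ for all $X\subseteq U$. Deleting $x$ merges the prefixes $X^-$ and $X^+$, and no others. So $C(U)-C(U-x)\ge c_U(x)$.

In a maximum spanning tree on $U$, let $xu$ be the heaviest edge at $x$. Delete it, and replace every other edge $xv$ by $uv$. Since $\lambda(u,v)\ge\lambda(x,v)$, we get $B(U)-B(U-x)\le\lambda(x,u)$.

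The set $Z$ separates $x$ from $u$, and so does one of $X^-$ and $X^+$. Hence $\lambda(x,u)\le\min\{f(Z),c_U(x)\}$, and the inequality follows. Finally, $g$ is 0 on singletons and $g(V)=gap(\sigma)$. □

### 2.4 An Example

Join $s$ and $t$ by three paths, each with $p$ inner vertices, whose edges have weights 1, 2, and 1, respectively. Arrange the inner vertices of the first path in order, then the whole second path from $s$ to $t$, and then the inner vertices of the third.

The nontrivial prefixes have value 2 ($p$ times), 4 ($p+1$ times), and 2 ($p$ times). Each value equals $\lambda$ of the two vertices at that boundary. So the gap is 0 and the optimum is $8p+4$, whereas the edge weights sum to only $4p+4$. This graph has $(p+1)^3$ minimum $(s,t)$-cuts.

## 3 COUNTING MINIMUM CUTS

In this section, $k$ is the gap of $H$, $\sigma$ is an optimal arrangement, and every net has at most $r$ pins.

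**Theorem 3.1:** For any distinct vertices $s$ and $t$ of the connected hypergraph $H$, the number of minimum $(s,t)$-cuts is at most

$$n^3(4k+8)^{6r+3\sqrt{2rk}}.$$

We exclude two configurations from the partial order of blocks, and then count its ideals. The positions of $s$ and $t$ divide the other vertices into three *zones*: left of both, between them, and right of both. Reversing $\sigma$ exchanges the two outer zones.

### 3.1 Antichains

We allow slightly suboptimal cuts here, as the algorithm will need them.

**Lemma 3.2:** Let $s\in S$ and $t\in T$. Suppose that the minimum $(S,T)$-cuts have value $\mu\le\lambda(s,t)+j$. Then every antichain of their blocks has size at most

$$W(j)=6r(2j+1)+3\sqrt{2rk}.$$

**Proof:** Choose one vertex from each block of the antichain. Some zone holds at least a third of these. Call them $a_1,\dots,a_m$ from left to right, and call their blocks $A_1,\dots,A_m$. It suffices to prove

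$$k\ge\frac{m^2}{2r}-(2j+1)m,\tag{3}$$

as this gives $m\le2r(2j+1)+\sqrt{2rk}$. We may assume $m\ge2r$, since (3) is trivial otherwise.

Let $P$ be the largest minimum cut that avoids all the $A_i$. Adding any of the $A_i$ to $P$ gives a minimum cut. Let $Q=V-P-\bigcup_iA_i$. Then $s\in P$, $t\in Q$, and $f(P)=f(Q)=\mu$. We claim:

(*) A net that avoids $P\cup Q$ lies within a single $A_i$.

To see this, apply (1) to $P\cup A_i$ and $P\cup\bigcup_{l\ne i}A_l$. All four terms equal $\mu$. A net that avoids $P\cup Q$ and meets both $A_i$ and another block would make the inequality strict.

Let $U_i=\{s,t,a_1,\dots,a_i\}$, $c_i=c_{U_i}(a_i)$, and $d_i=g(U_i)-g(U_{i-1})$. By Lemma 2.5, $\sum_id_i\le k$.

*Case 1: The $a_i$ lie in the middle zone.* Here $c_i\ge\lambda(s,t)\ge\mu-j$. Lemma 2.5 with $Z=A_i$ gives $d_i\ge\mu-j-f(A_i)$.

By (*), a net cut by $A_i$ is also cut by $P$ or by $Q$. A net meets at most $r$ blocks, so $\sum_if(A_i)\le2r\mu$. Since $H$ is connected, each $f(A_i)\ge1$. Hence $\mu\ge m/(2r)$, and

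$$k\ge\mu(m-2r)-jm\ge\frac{m^2}{2r}-(j+1)m.$$

*Case 2: The $a_i$ lie in an outer zone, say the left one.* For each $i$, there is a set $Y_i'$ with $Y_i'\cap U_i=\{a_1,\dots,a_i\}$ and $f(Y_i')\le c_i$. The set $P-Y_i'$ separates $s$ from $t$. So, by (2), removing $P$ from $Y_i'$ raises its value by at most $j$. The same is true when we then remove $Q$. Thus $Y_i=Y_i'-P-Q$ has value at most $c_i+2j$.

By (*), every net cut by $Y_i\cap A_i$ is cut by $Y_i$. Let $N_i$ be the number of nets that are cut by $Y_i$ and avoid $A_i$. Lemma 2.5 with $Z=Y_i\cap A_i$ gives $d_i\ge N_i-2j$.

For each $l$, take a shortest sequence of nets that leads from $a_l$ to $P\cup Q$, consecutive nets having a common pin. Let $e_l$ be its last net. By (*), all the earlier nets lie within $A_l$. So every net of the sequence meets $A_l$.

For $l<i$, the set $Y_i$ contains $a_l$ and avoids $P\cup Q$. Hence it cuts some net of this sequence. That net is counted in $N_i$ unless $e_l$ meets $A_i$, which happens for at most $r-1$ values of $i$. For fixed $i$, one net can arise from at most $r$ values of $l$. Therefore

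$$\sum_iN_i\ge\frac1r\left(\binom m2-(r-1)m\right)\ge\frac{m^2}{2r}-m,$$

and (3) follows. □

### 3.2 Incomparable Chains

Chains of blocks are *mutually incomparable* if no block of one is comparable with a block of another. The example of §2.4 has three long chains of this kind and gap 0. Four are not possible.

**Lemma 3.3:** The blocks of the minimum $(s,t)$-cuts do not contain four mutually incomparable chains of $k+2$ blocks each.

**Proof:** Suppose they do, and choose a representative vertex from each block of the four chains. For a representative $x$, let $d(x)$ be the least value of a subset of its block that contains $x$. We first prove:

(**) If $Y\subseteq V-\{s,t\}$ contains representatives $x$ and $y$ from different chains, then $f(Y)\ge d(x)+1$.

Let $M$ be any minimum cut, and let $Y\subseteq V-\{s,t\}$. Both $Y\cup M$ and $M-Y$ are $(s,t)$-cuts. So (1) and (2) give $f(Y\cap M)\le f(Y)$ and $f(Y-M)\le f(Y)$. The first inequality is strict unless $Y\cup M$ is a minimum cut.

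Intersect $Y$ with the smallest minimum cut that contains $x$ and $y$. Then remove the largest minimum cut that avoids both. The result, $Y'$, contains $x$ and $y$, lies within their two blocks, and has $f(Y')\le f(Y)$.

Let $z$ be another representative in the chain of $y$. Exchanging $s$ and $t$ reverses the order, so we may assume $z\prec y$. Let $M$ be the smallest minimum cut that contains $x$. Then $Y'\cup M$ contains $y$ but not $z$, and so it is not a minimum cut. Hence $d(x)\le f(Y'\cap M)\le f(Y)-1$. This proves (**).

Now let $U$ consist of $s$, $t$, and the representatives. As long as all four chains are represented in $U$, some zone holds members $x,y$ of $U$ from different chains. We show that one of them, say $x$, has $c_U(x)\ge d(x)+1$.

In an outer zone, say the left one, let $x$ be the later of the two. Any set that attains $f_U(X^+)$ contains $x$ and $y$ but neither $s$ nor $t$. So (**) applies.

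In the middle zone, $c_U(x)$ and $c_U(y)$ are at least $\lambda(s,t)$. Take representatives $x'$ and $y'$ from the third and fourth chains. Let $M$ and $M'$ be the smallest minimum cuts that contain $\{x,x'\}$ and $\{y,y'\}$, respectively. By (**) and (2),

$$d(x)+d(y)+2\le f(M-M')+f(M'-M)\le2\lambda(s,t).$$

So one of $d(x)$ and $d(y)$ is at most $\lambda(s,t)-1$.

In either case, Lemma 2.5 shows that deleting the chosen vertex lowers $g$ by at least 1. We can delete at least $k+2$ vertices in this way before a chain is exhausted. This contradicts $0\le g\le k$. □

### 3.3 Ideals

**Lemma 3.4:** Suppose that a partial order on $N$ elements has no antichain of size greater than $b$, and no four mutually incomparable chains of size $\ell$. Then it has at most $(N+1)^3(4\ell)^b$ ideals.

**Proof:** By Dilworth's theorem, the elements can be partitioned into at most $b$ chains $D_i$. Fix an ideal $I$, and let $Z_1$ be its complement. We perform rounds $q=1,2,\dots$, keeping $I\cup Z_q$ an ideal.

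If every $D_i$ has fewer than $q\ell$ elements in $Z_q$, stop. Otherwise, list $Z_q$ in an order compatible with $\preceq$. Let $F_q$ be the shortest initial part of the list that has $q\ell$ elements from one $D_i$. Let $K_q$ be the top $\ell$ of these elements, and let $z_q$ be the least element of $K_q$. Obtain $Z_{q+1}$ from $Z_q$ by removing all elements $\succeq z_q$.

For $p<q$, the chains $K_p$ and $K_q$ are mutually incomparable. First, no element of $K_q$ is $\succeq z_p$, by construction. Second, $K_p$ lies in the ideal $I\cup F_p$, which has at most the lowest $p\ell$ elements of each $D_i-I$. The elements of $K_q$ are not among the lowest $(q-1)\ell$ elements of their $D_i-I$. So they lie outside this ideal.

Hence we stop in some round $q\le4$. The ideal $I\cup Z_q$ consists of the elements that are not $\succeq$ any of $z_1,\dots,z_{q-1}$, so there are at most $(N+1)^3$ possibilities for it. We recover $I$ from it by removing fewer than $4\ell$ top elements from each $D_i$. □

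**Proof of Theorem 3.1:** Apply Lemma 3.4 with $N\le n-2$, $b=\lfloor W(0)\rfloor$, and $\ell=k+2$. Lemmas 3.2 and 3.3 supply the hypotheses. □

### 3.4 An Example

The example of §2.4 shows that the factor $n^3$ is needed. Next, take $q$ unit weight nets, each consisting of $s$, $t$, and $r-2\ge1$ pins of its own. All $2^{q(r-2)}$ of the $(s,t)$-cuts are minimum. Every arrangement costs at most $q^2r$, so $r+\sqrt{rk}\le6q(r-2)$. Thus there can be $2^{\Omega(r+\sqrt{rk})}$ minimum cuts, and the exponent in Theorem 3.1 is optimal up to a logarithmic factor.

## 4 OPTIMAL SOLUTIONS

Each of our two procedures takes a guess $\kappa$ for the gap. We run it for $\kappa=0,1,2,\dots$, until it returns an arrangement of cost at most $lb2+\kappa$. This cannot happen for $\kappa<k$. So it suffices to prove that an optimal arrangement is returned when $\kappa=k$.

### 4.1 Nets of Bounded Size

Procedure *FewCuts* (Figure 4.1) starts from the minimum cuts, and fills in the sets that lie between two nearby ones.

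> PROCEDURE *FewCuts* ($\kappa$);
>
> Step 1: Let $j=\lfloor\sqrt{\kappa/r}\rfloor$ and $h=\lfloor\sqrt{r\kappa}\rfloor$. Let $\mathcal A$ consist of $\emptyset$, $V$, and all minimum $(s,t)$-cuts, over all ordered pairs $s\ne t$.
>
> Step 2: FOR all $P\subseteq P'$ in $\mathcal A$ with $|P'-P|\le\kappa+1$ DO Steps 3 and 4.
>
> Step 3: Let $\mathcal B$ consist of $P$ and all $X$, $P\subseteq X\subseteq P'$, that are $(s,t)$-cuts of value at most $\lambda(s,t)+j$ for some $s,t$.
>
> Step 4: Put into $\mathcal F$ every set $X\cup D$ with $X\in\mathcal B$, $D\subseteq P'-P$, and $|D|\le h$.
>
> Step 5: Set $Left(\emptyset)=0$. For the other $X\in\mathcal F$, in order of size, compute
> $$Left(X)=f(X)+\min\{Left(X-v)\mid v\in X,\ X-v\in\mathcal F\},$$
> where an empty minimum is $\infty$.
>
> Step 6: If $Left(V)$ is finite, return an arrangement that attains it.
>
> END *FewCuts*;

**Figure 4.1**

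**Theorem 4.1:** A HOLA instance with positive integer weights, nets of at most $r$ pins, and gap $k$ can be solved in time $(k+2)^{O(r+\sqrt{rk})}|H|^{O(1)}$.

**Proof:** Let $\kappa=k$. We show that $\mathcal F$ contains every prefix $Y$ of an optimal arrangement. Step 5 then finds an optimum.

By Lemma 2.2, at most $k$ prefixes have positive excess, and all the others are in $\mathcal A$. So $P\subseteq Y\subseteq P'$ for prefixes $P,P'\in\mathcal A$ with $|P'-P|\le k+1$. At most $k/(j+1)\le\sqrt{rk}$ prefixes have excess greater than $j$. Going back at most $h$ positions from $Y$, we therefore reach either $P$ or a prefix of excess at most $j$. That prefix is in $\mathcal B$, and so $Y\in\mathcal F$.

For fixed $s$ and $t$, the cuts of Steps 1 and 3 can be listed with polynomial delay. Assign the vertices to sides one at a time, and abandon a branch when its cheapest completion is too expensive. So it remains to bound the sizes of the families.

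By Theorem 3.1, $|\mathcal A|\le n^5(k+2)^{O(r+\sqrt{rk})}$.

Fix $P,P',s,t$ in Step 3. The sets listed are $(S,T)$-cuts for $S=P\cup\{s\}$ and $T=(V-P')\cup\{t\}$, and their values are within $j$ of the minimum. By Lemma 2.1, each becomes a minimum cut once at most $j$ vertices of $P'-P$ are added to each of $S$ and $T$. There are at most $(k+2)^{2j}$ ways to add these vertices.

Each way that arises has minimum value at most $\lambda(s,t)+j$, and at most $k+1$ blocks. An ideal is determined by its maximal blocks, which form an antichain. So, by Lemma 3.2, each way accounts for at most $(k+2)^{W(j)}$ sets.

Step 4 contributes a further factor of at most $(k+2)^h$. Since $2j+W(j)+h=O(r+\sqrt{rk})$, the run with $\kappa=k$ meets the time bound. The runs with $\kappa<k$ construct subfamilies of the same families. □

In particular, GOLA is solvable in polynomial time when $k=O((\log n/\log\log n)^2)$.

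### 4.2 Nets of Arbitrary Size

If $V$ is the only net, the gap is 0 and every subset is a prefix of an optimal arrangement. So we can no longer list the prefixes. We work with intervals of the arrangement instead, and show that the cost of ordering an interval depends very little on what lies to its left.

**Definitions:** Let $L$ and $M$ be disjoint sets, and let $\pi$ be an ordering of $M$. Define $cost_L(\pi)$ as the sum of $f(L\cup X)$ over the nonempty prefixes $X$ of $\pi$.

A *peak* is a pair $P\subsetneq P'$ of prefixes of an optimal arrangement such that every prefix strictly between them has value greater than $\max\{f(P),f(P')\}$. A *candidate* is a nonempty union of at most $\kappa+1$ $\theta$-classes, for a common $\theta$. □

Every singleton is a candidate. There are $n^{O(\kappa+1)}$ candidates, since varying $\theta$ gives at most $n$ partitions. For $\kappa=k$, Lemma 2.3 shows that $P'-P$ is a candidate whenever $(P,P')$ is a peak. Since $H$ is connected, $(\emptyset,V)$ is a peak.

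**Lemma 4.2:** Let $(P,P')$ be a peak, and let $M=P'-P$. There are disjoint sets $S,T\subseteq V-M$, of at most $2k+2$ vertices each, with the following property. If $L$ minimizes $f(L)+f(L\cup M)$ subject to $S\subseteq L\subseteq V-M-T$, then $f(L\cup X)=f(P\cup X)$ for all $X\subseteq M$.

**Proof:** By Lemmas 2.2 and 2.1, $P$ is a minimum $(S_1,T_1)$-cut and $P'$ is a minimum $(S_2,T_2)$-cut, where each of the four sets has at most $k+1$ vertices. (For the prefixes $\emptyset$ and $V$, use empty sets.) Let $S=(S_1\cup S_2)-M$ and $T=(T_1\cup T_2)-M$.

For every admissible $L$, the set $L$ is an $(S_1,T_1)$-cut and $L\cup M$ is an $(S_2,T_2)$-cut. The set $P$ is admissible and makes both cuts minimum. Hence so does any minimizer $L$, and so does $K=L\cap P$. In particular, $f(K)=f(L)$ and $f(K\cup M)=f(L\cup M)$.

Applying (1) to $K\cup X$ and $L$ gives $f(L\cup X)\le f(K\cup X)$. Applying (1) to $L\cup X$ and $K\cup M$ gives the reverse inequality. The same argument with $P$ in place of $L$ gives $f(P\cup X)=f(K\cup X)$. □

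We also use a known exchange argument. It appears, for example, in the study of linked orderings in [GIAN19].

**Lemma 4.3:** Let $Q\subseteq Q'$ be prefixes of an arrangement, and let $Z$ minimize $f$ subject to $Q\subseteq Z\subseteq Q'$. Move $Z-Q$ to the front of $Q'-Q$, preserving the order within each of the two parts. Then, for every vertex $x$, the value of the prefix that ends at $x$ does not increase.

**Proof:** For $x\in Q'-Q$, the prefix $Y$ that ends at $x$ becomes $Y\cap Z$ or $Y\cup Z$. Both sets lie between $Q$ and $Q'$, so both have value at least $f(Z)$. By (1), both have value at most $f(Y)$. The other prefixes are unchanged. □

Procedure *Peaks* (Figure 4.2) builds a short list of orderings for each candidate.

> PROCEDURE *Peaks* ($\kappa$);
>
> Step 1: Give each singleton a list that contains its only ordering. All other lists are initially empty.
>
> Step 2: FOR each candidate $M$ with $|M|\ge2$, in order of size, and all disjoint $S,T\subseteq V-M$ of size at most $2\kappa+2$ each, DO Steps 3 - 5.
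>
> Step 3: Find a set $L$, $S\subseteq L\subseteq V-M-T$, that minimizes $f(L)+f(L\cup M)$.
>
> Step 4: FOR all disjoint candidates $F,F'\subseteq M$ such that both $F$ and $M-F'$ minimize $f(L\cup X)$ subject to $F\subseteq X\subseteq M-F'$ DO
>
> - Find a maximal chain $F=X_1\subsetneq\dots\subsetneq X_p=M-F'$ of such minimizers. Let $X_0=\emptyset$ and $X_{p+1}=M$.
> - For $0\le i\le p$, take an ordering of least $cost_{L\cup X_i}$ from $List(X_{i+1}-X_i)$. If none of these lists is empty, concatenate the orderings.
>
> Step 5: Among the concatenations formed in Step 4, if any, add one of least $cost_L$ to $List(M)$.
>
> Step 6: Return a cheapest member of $List(V)$, if there is one.
>
> END *Peaks*;

**Figure 4.2**

**Theorem 4.4:** A HOLA instance with positive integer weights and gap $k$ can be solved in time $n^{O(k+1)}|H|^{O(1)}$, whatever the sizes of its nets.

**Proof:** Step 3 is a minimum cut problem on two copies of $H$ that share the vertices of $V-M$. The set $M$ is fixed on the sink side in one copy and on the source side in the other. The chain of Step 4 is obtained by adding the blocks of a minimum cut problem one at a time. All loops and lists have size $n^{O(\kappa+1)}$. This gives the time bound.

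Let $\kappa=k$. We prove that for every peak $(P,P')$, with $M=P'-P$, some ordering in $List(M)$ minimizes $cost_P$ over all orderings of $M$. The peak $(\emptyset,V)$ then gives the theorem. We use induction on $|M|$. The case $|M|=1$ is trivial.

Let $|M|\ge2$, and let $\sigma$ be an optimal arrangement that has the peak $(P,P')$. Let $\tau$ be the least value of a prefix strictly between $P$ and $P'$. Let $Q$ and $Q'$ be the first and last such prefixes of value $\tau$. Then $(P,Q)$ and $(Q',P')$ are peaks, so $F=Q-P$ and $F'=P'-Q'$ are disjoint candidates.

No set between $Q$ and $Q'$ has value less than $\tau$. Otherwise, Lemma 4.3 would make such a set a prefix and strictly lower the cost of $\sigma$.

Consider the iteration with these $M,F,F'$ and with the sets $S,T$ of Lemma 4.2. In this iteration, $f(L\cup X)=f(P\cup X)$ for all $X\subseteq M$. So the test in Step 4 succeeds, and $P\cup X_1,\dots,P\cup X_p$ is a maximal chain of sets of value $\tau$ from $Q$ to $Q'$.

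Apply Lemma 4.3 to these sets in turn. We obtain an optimal arrangement $\sigma'$ that has all of them as prefixes and agrees with $\sigma$ outside $Q'-Q$. By the maximality of the chain, $(P\cup X_i,P\cup X_{i+1})$ is a peak for $1\le i<p$. We have already seen that it is a peak for $i=0$ and $i=p$.

By induction, each ordering chosen in Step 4 costs no more than the corresponding interval of $\sigma'$. So their concatenation has $cost_P$ no greater than that of the order of $M$ in $\sigma'$. The latter is minimum, because $\sigma'$ is optimal. Since $cost_L=cost_P$ on orderings of $M$, Step 5 retains a minimizer. □

**Corollary 4.5:** In polynomial time, one can decide whether a graph or hypergraph with positive integer weights has a cut tree that is a path, and find such a tree if it does.

**Proof:** Run *Peaks*(0) on each connected component, and apply Corollary 2.4, whose proof does not use connectivity. □

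## 5 CONCLUSIONS

We have shown that, for positive integer weights, HOLA is tractable when the cut tree bound is nearly attained. For nets of bounded size, the problem is fixed-parameter tractable in the gap, with subexponential dependence. For arbitrary nets, it is polynomial for each fixed gap. Our results are theoretical, and we have not tried to reduce the degrees of the polynomials.

Two questions remain open. We do not know whether HOLA is fixed-parameter tractable in $k$ alone when the net size is unbounded. Nor do we know whether the factor $\log(k+2)$ can be removed from the exponent for GOLA.
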